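# Bursting at arbitrarily weak excitation in noise-free heterogeneous spiking networks with slow synapses and slower adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field models of adapting neurons usually carry a single adaptation variable and predict tonic firing at weak coupling. We show that this prediction can fail when each neuron adapts slowly to its own spikes. Such adaptation gathers neurons at their firing threshold and makes the population gain diverge.

We consider large, finite, all-to-all networks of noise-free integrate-and-fire neurons whose input currents have a positive continuous density. The synapses are slow, current-based alpha synapses, and the adaptation is spike-triggered and slower still. Suppose that the slope of the frequency–current curve is not square integrable at threshold. This holds for the leaky model, and for the quadratic and exponential models with a subthreshold reset. We prove that the network then bursts forever from almost every initial state, at every excitatory coupling strength below a runaway limit. Any positive fraction of slowly adapting neurons suffices.

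For a single weakly coupled population the condition on the slope is also necessary. The amplitude is exponentially small in the inverse coupling for quadratic neurons, but only logarithmically small for leaky neurons. Finally, for the Izhikevich network of Chen and Campbell without subthreshold adaptation, at any synaptic time constant, we prove that sufficiently slow adaptation makes excitatory asynchronous states linearly unstable.

## 1. INTRODUCTION

Population bursting is a common collective rhythm of neural tissue. It is usually explained as a competition between recurrent excitation, which starts a burst, and spike frequency adaptation, which ends it [1, 2]. A main purpose of mean-field theory in this setting is to locate the boundary between bursting and tonic firing.

The Lorentzian ansatz reduces heterogeneous networks of quadratic integrate-and-fire (QIF) neurons to a few differential equations [3, 4]. Chen and Campbell [5] combined it with a moment closure to treat Izhikevich neurons, and related reductions appear in [6, 7, 8]. In these systems all neurons feel the same mean adaptation current. Bursting then requires sufficiently strong excitation, and the approximation is often justified by taking the adaptation to be slow.

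The differences between individual adaptation currents have also been studied. Nicola and Campbell [9] retained their dependence on the heterogeneous parameter. Vladimirski et al. [10] showed, for synaptic depression, that the distribution of the slow variable and the cells of intermediate excitability control episodic activity. Pietras, Clusella and Montbrió [11] found an adaptation law that reduces exactly, and observed that adaptation promotes synchrony by narrowing the distribution of firing rates.

Here we show that these differences can remove the tonic regime altogether. Let $f$ be the frequency–current (f–I) curve without adaptation. A neuron with drive $\mu$ and adaptation strength $\beta$ settles at the net current $Q$ given by $Q+\beta f(Q)=\mu$. This is the linearization of f–I curves described by Ermentrout [12]. In a heterogeneous population it multiplies the density of net currents by $1+\beta f'(Q)$. The gain for inputs faster than the adaptation therefore contains the term $\beta\int f'(Q)^2\,dQ$, which diverges at threshold for the standard models.

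We obtain three results for noise-free networks whose currents have a positive continuous density.

1. With slow current-based alpha synapses and slower spike-triggered adaptation, the divergence forces large finite networks to burst from almost every initial state. This holds at any excitatory coupling below runaway (Theorem 1).
2. In the same regime, for a single weakly coupled population, the divergence is necessary, and it controls the amplitude (Theorem 2).
3. For the infinite network of [5] without subthreshold adaptation, and for synapses of any speed, an effective coupling of order $1/\log(1/a)$ makes the asynchronous state linearly unstable. Here $a$ is the small decay rate of the adaptation (Theorem 3).

The first two results concern the spiking network itself over infinite time, with no averaging or closure. To our knowledge, neither this instability nor an almost-everywhere bursting theorem of this kind has been established before.

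Section 2 introduces the network. Section 3 derives the response of the adapted population. Section 4 proves the bursting theorem and its converse. Section 5 treats fast conductance-based synapses, and Section 6 examines the assumptions.

## 2. THE NETWORK SYSTEM

For $k=1,\dots,N$ we consider

$$
v_k'=F(v_k)+q_k,\qquad q_k=\eta_k+Js-w_k,\qquad w_k'=-a_kw_k,\qquad \tau s'=h-s,\qquad \tau h'=-h. \tag{1}
$$

When $v_k$ reaches $v_{\rm peak}$, we set $v_k\leftarrow v_{\rm reset}$, $w_k\leftarrow w_k+j_k$ and $h\leftarrow h+1/(N\tau)$. Thus $h$ is the population firing rate averaged over an exponential window of length $\tau$, and $s$ is an alpha synapse. We take $\tau\ge1$ and shift the currents so that $\min F=0$.

To treat finite and infinite cutoffs together, put $x=\int_{v_{\rm reset}}^v dv/(1+F)$ and $B=1/(1+F)$. Each neuron then obeys

$$
x'=1-B(x)+B(x)\,q, \tag{2}
$$

fires at a finite value $x=\ell$, and is reset to $0$. The state space is $(-\infty,\ell)^N\times(0,\infty)^{N+2}$, with Lebesgue measure. We make four assumptions.

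**(A1) Neuron.** The function $B$ is $C^1$ on $(-\infty,\ell]$ and $0\le B\le1$. It equals $1$ somewhere in $(0,\ell]$, and $B(x)\le B(0)<1$ for $x\le0$. We write $q_r=F(v_{\rm reset})=1/B(0)-1\in(0,\infty]$.

For $q>0$ the period and the f–I curve are

$$
T(q)=\int_0^\ell\frac{dx}{1-B+Bq},\qquad f(q)=\frac1{T(q)},
$$

and $f(q)=0$ for $q\le0$. The function $f$ is continuous. On $(0,\infty)$ it is smooth, increasing and concave, since $TT''\ge2T'^2$ by the Cauchy–Schwarz inequality. In particular $f(q+y)\le f(q)+f(y)$ for $y\ge0$.

**(A2) Adaptation.** A population $\mathcal P$ of at least $\phi N$ neurons has $a_k=a$ and $j_k=\beta a$, where $\phi,\beta>0$ are fixed. The other neurons have any $a_k>0$ and $0<j_k\le q_r/4$.

**(A3) Heterogeneity.** As $N\to\infty$, the empirical distribution of $(\eta_k)_{k\in\mathcal P}$ converges weakly to a continuous positive density $\mathcal L$. Also $N^{-1}\sum_k f(\eta_k)\le m$ for a constant $m$.

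**(A4) Coupling.** We have $J>0$ and $Jf'(\infty)<1$.

For QIF neurons with infinite cutoffs, $f(q)=\sqrt q/\pi$. Then (A3) holds almost surely for independent Lorentzian currents, and (A4) holds for every $J>0$. For finite cutoffs one may take Gaussian currents, and (A4) reads $0<J<v_{\rm peak}-v_{\rm reset}$.

The decisive quantity is

$$
\Gamma(y)=\int_y^1 f'(q)^2\,dq .
$$

The Izhikevich and adaptive exponential models, with the minimum of $F$ between reset and peak, have $f(q)\sim f_0\sqrt q$ as $q\downarrow0$. The leaky model, $F(v)=v_{\rm peak}-v$, has $f(q)\sim1/\log(1/q)$. In all these cases $\Gamma(0)=\infty$. The degenerate model $F(v)=v^4$ has $\Gamma(0)<\infty$.

Comparison in (2) gives two counting rules on an interval of length $y$.

- If $q\le Q$, the neuron fires at most $yf(Q)+1$ times.
- If $q\ge Q>0$ and initially $x\ge0$, each spike arrives within time $T(Q)$, so the neuron fires at least $yf(Q)-1$ times.

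Suppose that eventually $Q_k^-\le q_k\le Q_k^+$. Integrating these rules against the exponential window gives

$$
\frac1N\sum_k f(Q_k^-)-\frac1\tau\le\liminf_{t\to\infty} h\le\limsup_{t\to\infty} h\le\frac1N\sum_k f(Q_k^+)+\frac1\tau . \tag{3}
$$

The first rule also shows that $S=\sup_{[0,t]}Js$ satisfies $S\le Js(0)+Jh(0)+J(m+1+f(S))$. By (A4), $s$ and $h$ are bounded and spikes cannot accumulate. The upper bound in (3) then yields

$$
\limsup Js\le\limsup Jh\le U_{\max}, \tag{4}
$$

where $U_{\max}$ is the largest root of $U=J(m+1+f(U))$. Note that $U_{\max}=O(J)$ as $J\to0$.

## 3. RESPONSE OF THE ADAPTED POPULATION

We first study one neuron with jump $j=\beta a$ and a prescribed continuous drive $\mu(t)$, so that $q=\mu-w$. Lemmas 1 and 2 hold for all $a,\beta>0$ subject to (5), and so apply to neurons outside $\mathcal P$ as well.

### 3.1. Adaptation under a nearly constant drive

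Let $Q(\mu)$ be the solution of $Q+\beta f(Q)=\mu$. Both $Q(\mu)$ and $\beta f(Q(\mu))$ are nondecreasing and 1-Lipschitz. Suppose that

$$
\mu_-\le\mu(t)\le\mu_+=\mu_-+\delta,\qquad \delta+3j<q_r. \tag{5}
$$

Write $Q_\pm=Q(\mu_\pm)$ and $r_\pm=f(Q_\pm)$. Call a state *settled* if $\beta r_--2j\le w\le\beta r_++2j$ and, when $\mu_+>0$, also $x\ge0$.

**Lemma 1.** *Under (5), every solution is settled at all large times. A solution that is settled at time $0$ satisfies, for all $t\ge0$,*

$$
\beta r_--3j\le w\le\beta r_++3j,\qquad |q-Q_-|\le\delta+3j,
$$

*and it keeps $x\ge0$ if $\mu_+>0$.*

*Proof.* The bound on $q$ follows from the bounds on $w$. If $\mu_+\le0$, the neuron fires at most once and the claims are immediate. Let $\mu_+>0$.

*Upper bound.* Let $w_i$ be the value of $w$ just after the $i$th spike, and put $e_i=\max(w_i-\beta r_+-j,0)$. If $e_{i+1}>0$, then $w\ge\beta r_++e_{i+1}$ between spikes $i$ and $i+1$. Hence $q\le Q_+$ there, and the interval lasts at least $1/r_+$. During it $w$ loses at least $j+ae_{i+1}/r_+$. Thus

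$$
(1+a/r_+)\,e_{i+1}\le e_i .
$$

It follows that $\limsup w\le\beta r_++j$. For a settled initial state $w_1\le\beta r_++3j$, and this bound persists.

*Position.* When $w\le\beta r_++3j$, we have $q\ge-\delta-3j>-q_r$. By (A1), the speed on $x\le0$ then has a positive lower bound. So $x$ becomes nonnegative and stays so.

*Lower bound.* Let $0<y<\beta r_-$ and $x\ge0$. While $w\le y$ we have $q\ge Q_-$, so a spike arrives within time $1/r_-$. In that time $w$ loses at most $ay/r_-<j$. Hence $w$ gains a fixed amount per spike until it reaches $y$, and afterwards never falls below $y-j$. Take $y=\beta r_--j$ for the first claim and $y=\beta r_--2j$ for the second. If these numbers are not positive, there is nothing to prove. ∎

### 3.2. Advance of the spike times

Take two drives $\mu^0,\mu^1$ that satisfy (5), with $\mu^0\le\mu^1$ on $[0,t_*]$. Start both from the same settled state, and let $n^0(t),n^1(t)$ be the spike counts. Although adaptation is a negative feedback, it preserves the order of the counts.

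**Lemma 2.** *We have $n^0\le n^1$ on $[0,t_*]$.*

*Proof.* Denote the spike times by $t_i^0,t_i^1$, with $t_0^0=t_0^1=0$. Suppose that $t_l^1\le t_l^0$ for $l\le i$, but that $t_{i+1}^0\le t_*$ and $t_{i+1}^1>t_{i+1}^0$.

On $[t_i^0,t_{i+1}^0)$ both copies have fired $i$ times. The jumps of the second copy have decayed for longer, so $w^1\le w^0$ and $q^1\ge q^0$. At the left endpoint $x^1\ge x^0$. This is clear for $i=0$. For $i\ge1$ the first copy fires twice, so $\mu_+>0$ and $x^1\ge0=x^0$. Comparison in (2) now gives $t_{i+1}^1\le t_{i+1}^0$, a contradiction. ∎

The next lemma quantifies the extra firing, whatever the initial phase. Put

$$
p=\mu^1-\mu^0,\qquad P(t)=\frac1\tau\int_0^tp .
$$

**Lemma 3.** *Fix $\beta>0$, $M\ge1$, $\omega>0$, $0<\theta\le1/(4M)$ and $0<\delta<q_r/4$. There is $c_1>0$ such that the following holds for $\tau\ge1/c_1$ and $a\tau\le c_1$. Suppose that*

- *$Q:=Q_-\ge2\delta/\theta$ and $t_*\ge2\omega\tau$;*
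- *both drives have Lipschitz constant at most $\delta/\tau$;*
- *on $[0,t_*]$, $P\le Mp$ and $e^{(M+2)t/\tau}p(t)$ is nondecreasing.*

*Then, with $W=[t_*-\omega\tau,t_*]$ and $\gamma=(1-\theta)^5(1-\theta M)$,*

$$
\int_W(n^1-n^0)\,dt\ \ge\ \gamma\,\omega\tau^2f'(Q)\,P(t_*-2\omega\tau). \tag{6}
$$

*Proof.* Consider the drives $\mu^0+\lambda p$ for $0\le\lambda\le1$. For small $c_1$ we have $3j\le\delta$, so Lemma 1 gives

$$
|q-Q|\le\theta Q,\qquad w\le\beta f(Q)+2\delta .
$$

By concavity, $w/Q$ is bounded uniformly in $Q\ge2\delta/\theta$. For small $c_1$, therefore, between spikes

$$
|q'|\le\frac\delta\tau+aw\le\frac{3\theta Q}{4\tau}\le\frac{\theta q}{\tau}.
$$

Since $x'>0$, the spike times $t_i$ are $C^1$ in $\lambda$. Set $t_0=0$ and define

$$
d=\frac{\partial_\lambda x}{x'},\qquad Z=\frac{B(x)}{x'}\le\frac1q .
$$

Differentiating the threshold and reset conditions shows that $d$ is continuous at spikes, with $d(t_i)=-\partial_\lambda t_i$. Differentiating (2) in $\lambda$ and in $t$ gives

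$$
d'=Z\,(p-\partial_\lambda w-q'd),\qquad -\partial_\lambda w=ja\sum_{0<t_i<t}e^{-a(t-t_i)}d(t_i),\qquad d(0)=0 .
$$

By induction over the spikes, $d\ge0$ on $[0,t_*]$. Hence $d'\ge Zp-\theta d/\tau$, and for $t_i\le t_*$,

$$
d(t_i)\ge\int_0^{t_i}Z\psi\,dt,\qquad \psi(t)=e^{-\theta(t_i-t)/\tau}p(t). \tag{7}
$$

Write $T=T(Q)$. The speed $x'$ lies within a factor $1\pm\theta$ of $1-B+BQ$. So every interval $[t_l,t_{l+1}]$ has length at most $T_+=T/(1-\theta)$. For $l\ge1$ we also have

$$
\int_{t_l}^{t_{l+1}}Z\,dt=\int_0^\ell\frac{B\,dx}{(x')^2}\ge(1-\theta)^2|T'(Q)|=(1-\theta)^2f'(Q)T^2 .
$$

The minimum of $\psi$ on $[t_l,t_{l+1}]$ is at least $e^{-2(M+2)T_+/\tau}$ times its maximum on $[t_{l-1},t_l]$. Summing over $l$ in (7) gives

$$
d(t_i)\ge(1-\theta)^3e^{-2(M+2)T_+/\tau}f'(Q)\,T\int_0^{t_{i-1}}\psi\,dt .
$$

Integration by parts and $P\le Mp$ give

$$
\int_0^te^{-\theta(t-u)/\tau}p(u)\,du\ge\tau P(t)-\theta\int_0^tP\ge(1-\theta M)\,\tau P(t).
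$$

Now $T\le T(2\delta/\theta)$, so $T_+/\tau$ is uniformly small when $c_1$ is small. Every spike $t_i\in W$ therefore satisfies

$$
d(t_i)\ge(1-\theta)^3(1-\theta M)\,e^{-(2M+5)T_+/\tau}f'(Q)\,T\,\tau P(t_*-2\omega\tau).
$$

The interior of $W$ contains at least $\omega\tau/T_+-1$ spikes. The function $\lambda\mapsto\int_Wn^\lambda dt$ is Lipschitz, and for almost every $\lambda$ its derivative is the sum of $d(t_i)$ over these spikes. Choose $c_1$ so that $e^{-(2M+5)T_+/\tau}(1-T_+/(\omega\tau))\ge1-\theta$. Integration in $\lambda$ gives (6). ∎

### 3.3. Heterogeneity and the population gain

At synaptic input $U$, neuron $k\in\mathcal P$ settles near $Q_k=Q(\eta_k+U)$. The neurons with $Q_k\ge y>0$ have the total gain

$$
G_N(U,y)=\frac1N\sum_{k\in\mathcal P,\ Q_k\ge y}f'(Q_k).
$$

The summand has bounded variation as a function of $\eta_k+U$. The empirical distribution functions converge uniformly, because their limit is continuous. Hence, uniformly in $U$,

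$$
\frac N{|\mathcal P|}G_N(U,y)\longrightarrow\int_y^\infty f'(Q)\,\bigl(1+\beta f'(Q)\bigr)\,\mathcal L\bigl(Q+\beta f(Q)-U\bigr)\,dQ . \tag{8}
$$

If $\Gamma(0)=\infty$, the limit tends to infinity as $y\downarrow0$, uniformly for bounded $U$.

## 4. POPULATION BURSTING

We measure the lasting fluctuations of the population rate by

$$
A=\limsup_{t\to\infty}h-\liminf_{t\to\infty}h .
$$

**Theorem 1.** *Assume (A1)–(A4) and $\Gamma(0)=\infty$. There is $c>0$, independent of $N$, $\tau$, $a$ and the adaptation parameters outside $\mathcal P$, with the following property. If $N\ge1/c$, $\tau\ge1/c$ and $a\tau\le c$, then for almost every initial state:*

*(i) $A\ge c$.*

*(ii) A group of at least $cN$ neurons bursts, in the following sense. There are arbitrarily late intervals of length $c\tau$ in which no member fires more than once. Each member also fires at least $c\tau$ times in arbitrarily late intervals of length $\tau$.*

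### 4.1. Tonic firing has measure zero

We show that two states differing only in $s$ cannot both remain in tonic firing. The idea that unstable behaviour is confined to an unordered set, which is therefore null, comes from the theory of monotone systems [13]. System (1) is not monotone in its natural variables, so the required order has to be proved directly.

**Proposition 4.** *Assume (A1), (A2) and $J>0$. For each $\Lambda>1$ there is $\theta>0$, and for each $\delta\in(0,q_r/4)$ there is then $c_1>0$, with the following property. Suppose that $\tau\ge1/c_1$, $a\tau\le c_1$ and*

$$
J\,G_N(U,2\delta/\theta)\ge\Lambda .
$$

*Then the initial states for which $Js$ and $Jh$ eventually stay in $[U,U+\delta]$ form a null set.*

*Proof.* Put $\Lambda'=(1+\Lambda)/2$ and $M=1+5/(\Lambda'-1)$. Choose $\omega>0$ with $e^{2(M+2)\omega}\le5/4$ and $\omega\Lambda'\le1/10$. Choose $\theta\le1/(4M)$ with $\gamma\Lambda\ge\Lambda'$, and take $c_1$ from Lemma 3.

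Let $\mathcal S$ be the Borel set of states with two properties: every neuron is settled for $\mu_-=\eta_k+U$, and the forward orbit keeps $Js$ and $Jh$ in $[U,U+\delta]$. By Lemma 1, each orbit in the statement lies in $\mathcal S$ at all large times. By Lemma 5 in the Appendix, it suffices to prove that $\mathcal S$ is null. By Fubini's theorem, it suffices to show that no two points of $\mathcal S$ differ only in $s$.

Suppose that two do, with $s^1(0)>s^0(0)$. Put $p=J(s^1-s^0)$ and $\Delta n=N^{-1}\sum_k(n_k^1-n_k^0)$. Integrating the synaptic equations gives

$$
\tau p'=p(0)-2p-P+\frac J\tau\,\Delta n,\qquad \tau P'=p,\qquad P(0)=0. \tag{9}
$$

We claim that $P<Mp$ for all time. Otherwise let $t_*$ be the first time of equality, and put $p_*=p(t_*)$.

On $[0,t_*]$ we have $p>0$. Lemma 2 gives $n_k^1\ge n_k^0$ for every $k$, and then (9) gives $\tau p'\ge-(M+2)p$. Consequently $p\le\frac54p_*$ at all times within $2\omega\tau$ before $t_*$. Since $P(t_*)=Mp_*$, it follows that $t_*>2\omega\tau$ and

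$$
P(t_*-2\omega\tau)\ge\left(M-\tfrac52\omega\right)p_* .
$$

Both orbits satisfy $|Js'|=|Jh-Js|/\tau\le\delta/\tau$. So Lemma 3 applies to each neuron counted in $G_N$, and the remaining neurons contribute nonnegatively to $\Delta n$. Integrating (9) over $W$ gives

$$
p(t_*)-p(t_*-\omega\tau)\ge\omega p_*\left[\Lambda'\left(M-\tfrac52\omega\right)-\tfrac52-M\right]\ge2\omega p_* .
$$

Over the same interval $P$ increases by at most $\frac54\omega p_*$. Thus $Mp-P$ increases across $W$. This is impossible, since it is positive at the left end and zero at the right end. The claim follows.

Now $\tau P'>P/M$, so $P$ grows exponentially. This contradicts $P<Mp\le M\delta$. ∎

### 4.2. Proof of Theorem 1

(i) Take $\Lambda=2$. By (8), we can choose $\delta<\min(1,q_r/4)$ so that $JG_N(U,2\delta/\theta)\ge2$ for all $U\in[-1,U_{\max}]$ and all large $N$.

If $JA<\delta$, then by (4) some rational $U$ in this range satisfies

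$$
U<\liminf Jh\le\limsup Jh<U+\delta .
$$

The same inequalities hold for $Js$, since $s$ is a weighted average of $h$ up to a decaying term. Proposition 4 and a countable union show that $JA\ge\delta$ almost everywhere.

(ii) Take an orbit with $JA\ge\delta$. Let $S_-$ and $S_+$ be the lower and upper limits of $Js$, and put $C=U_{\max}+1$ and $D=\delta^2/(72C)$. At late times $|Js'|\le C/\tau$, and $y=Jh-Js=\tau Js'$ decreases at a rate of at most $2C/\tau$.

We first show that $S_+-S_-\ge D$. Otherwise $S_+-S_-<\delta/3$, so $|y|>\delta/3$ at arbitrarily late times. Then $y$ keeps its sign, with $|y|\ge\delta/6$, on an adjacent interval of length $\tau\delta/(12C)$. This interval follows the given time if $y>0$ and precedes it if $y<0$. Across it $Js$ changes by at least $D$, a contradiction.

Consider the neurons $k\in\mathcal P$ with

$$
-2D/3\le\eta_k+S_-\le-D/3 .
$$

By (A3) and (4), there are at least $cN$ of them if $c$ is small. There are arbitrarily late intervals of length $\tau D/(12C)$ on which $Js<S_-+D/6$. On these intervals all members have $q_k<0$ and fire at most once. There are also arbitrarily late intervals of the same length on which $Js>S_+-D/6$, so that $\eta_k+Js>D/6$.

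Suppose that a member fires fewer than $c\tau$ times in every late interval of length $\tau$. For small $c$,

$$
\limsup w_k\le\frac{\beta a\,c\tau}{1-e^{-a\tau}}\le2\beta c<\frac D{12}.
$$

Eventually $q_k>-D>-q_r$, and hence eventually $x_k\ge0$. On the intervals of the second kind $q_k\ge D/12$, so the neuron fires at least $\tau Df(D/12)/(12C)-1$ times. This exceeds $c\tau$ for small $c$ and $\tau\ge1/c$, a contradiction. ∎

### 4.3. Sharpness and amplitude

Let $\mathcal P$ be the whole network, and consider the limit $N\to\infty$, $\tau\to\infty$, $a\tau\to0$. Let $\underline A(J)$ be the lower limit of the essential infimum of $A$ over initial states. Let $\overline A(J)$ be the upper limit of its supremum.

**Theorem 2.** *Assume (A1)–(A3) with a single population.*

*(i) If $\Gamma(0)<\infty$, then $\overline A(J)=0$ for all small $J>0$. Thus $\underline A(J)>0$ for all small $J>0$ if and only if $\int_0^1f'^2=\infty$.*

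*(ii) If $f(q)\sim f_0\sqrt q$ as $q\downarrow0$, with $f_0>0$, then as $J\to0$*

$$
\exp\left(-\frac{4+o(1)}{f_0^2\,\beta\,\mathcal L(0)\,J}\right)\le\underline A(J)\le\overline A(J)\le\exp\left(-\frac{2-o(1)}{f_0^2\,\beta\,\mathcal L(0)\,J}\right).
$$

*(iii) For leaky neurons there are $c,C>0$ such that, for small $J$,*

$$
\frac c{\log^4(1/J)}\le\underline A(J)\le\overline A(J)\le\frac C{\log^2(1/J)} .
$$

*Proof.* Fix $\varepsilon>0$.

*Lower bound.* Repeat the proof of Theorem 1(i) with $\Lambda=1+\varepsilon/2$. Only the levels $-\delta\le U\le U_{\max}$ are needed. For small $Q$, $\delta$ and $J$, the density in (8) is arbitrarily close to $\mathcal L(0)$. Discarding the $Q$ above a small fixed value changes $\Gamma$ only by a constant. So there is $\theta>0$ such that, for small $J$ and $\delta$,

$$
J\beta\mathcal L(0)\,\Gamma(2\delta/\theta)\ge1+\varepsilon\quad\Longrightarrow\quad J\underline A\ge\delta. \tag{10}
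$$

*Upper bound.* Let $J$ be small enough that $U_{\max}<q_r/4$. For any orbit, apply Lemma 1 with $U=\liminf Jh-j/2$, $\mu_-=\eta_k+U$ and width $JA+j$. Eventually $|q_k-Q_k|\le JA+4j$. By (3),

$$
A\le\frac1N\sum_k\bigl[f(Q_k+JA+4j)-f(Q_k-JA-4j)\bigr]+\frac2\tau .
$$

The summand is bounded and uniformly continuous in its arguments. Pass to the limit along a sequence that realizes $\overline A$ and on which $U$ converges. With $\delta=J\overline A=O(J)$ we obtain

$$
\delta\le J\int\bigl[f(Q+\delta)-f(Q-\delta)\bigr]\bigl(1+\beta f'(Q)\bigr)\mathcal L\bigl(Q+\beta f(Q)-U\bigr)\,dQ .
$$

The bracket vanishes for $Q<-\delta$ and is at most $2f(\delta)$. So the range $Q\le2\delta$ contributes $O(\delta+f(\delta)^2)$ to the integral.

For $Q>2\delta$ the bracket is at most $2\delta f'(Q-\delta)$, and $f'(Q)\le f'(Q-\delta)$. Below a small fixed value of $Q$ the density is at most $(1+\varepsilon)\mathcal L(0)$. Above that value the integral is $O(\delta)$. Hence either $\delta=0$ or

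$$
1\le J\left[2(1+\varepsilon)\beta\mathcal L(0)\,\Gamma(\delta)+C_\varepsilon\left(1+\frac{f(\delta)^2}\delta\right)\right]. \tag{11}
$$

*The three cases.* In (i), $f(\delta)^2\le\delta\,\Gamma(0)$ by the Cauchy–Schwarz inequality. So (11) fails for small $J$, and $\delta=0$. Theorem 1 gives the other implication.

In (ii), concavity gives $f'(q)\sim f_0/(2\sqrt q)$, so $\Gamma(\delta)\sim\frac14f_0^2\log(1/\delta)$. In (iii), $T(q)=\log(1+q_r/q)$, so $\Gamma(\delta)\sim\delta^{-1}\log^{-4}(1/\delta)$ and $f(\delta)^2\sim\log^{-2}(1/\delta)$. Substitution in (10) and (11) gives the stated bounds. ∎

## 5. EXTENSION TO FAST CONDUCTANCE-BASED SYNAPSES

We now take the network of [5] with no subthreshold adaptation ($b=0$), $v_{\rm peak}=-v_{\rm reset}=\infty$, $w_{\rm jump}=\beta a$ and $N=\infty$:

$$
v'=v(v-\alpha)-w+\eta+I_{\rm ext}+gs(e_r-v),\qquad w'=-aw,\qquad s'=-\frac s{\tau_s}+s_{\rm jump}\,r .
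$$

Here $r$ is the population rate and $\tau_s>0$ is arbitrary. The density $\mathcal L$ is continuous and positive, with $\int\sqrt{|\eta|}\,\mathcal L<\infty$. This includes the Lorentzian.

The variable $\tilde v=v-(\alpha+gs)/2$ obeys $\tilde v'=\tilde v^2+\mu-w$, where

$$
\mu=\eta+I_{\rm ext}+gse_r-\tfrac14(\alpha+gs)^2-\tfrac12gs' . \tag{12}
$$

In an *asynchronous state*, $s$ equals a constant $s_*$, so that $\mu=\eta-\eta_c$ for a threshold current $\eta_c$. Neurons with $\mu\le0$ rest. The others fire once per period, with uniformly distributed phases. The effective coupling is

$$
J_*=g\,s_{\rm jump}\tau_s\left(e_r-\tfrac12(\alpha+gs_*)\right).
$$

As in the usual stability theory of asynchronous states [14, 1], we call $\sigma$ an eigenvalue if the linearized network has a mode proportional to $e^{\sigma t}$. We linearize in the spike times.

**Theorem 3.** *Fix all parameters of this network except $a$ and $g\in(0,g_{\max}]$, and let $\varepsilon>0$. For all small $a$, every asynchronous state with*

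$$
J_*\,\beta\,\mathcal L(\eta_c)\log(1/a)\ge4\pi^2+\varepsilon \tag{13}
$$

*has a real eigenvalue $\sigma>\sqrt a$. For all small $a$, every asynchronous state with $J_*\ge\varepsilon$ has a real eigenvalue bounded below by a positive constant independent of $a$.*

*Proof.* **Periodic orbits.** On an orbit of period $T$ we have $w=w_0e^{-at}$, where $w_0=\beta a/(1-\rho)$ and $\rho=e^{-aT}$. Writing $\tilde v=-u'/u$ and $q=\mu-w$ gives

$$
u''+qu=0,\qquad u(0)=u(T)=0,\qquad u>0\text{ on }(0,T).
$$

Thus $\mu$ is the lowest Dirichlet eigenvalue of $-d^2/dt^2+w$. It is continuous and strictly decreasing in $T$. The mean of $w$ is $\beta/T$, so the Rayleigh quotient places $\mu$ between $\pi^2/T^2$ and $\pi^2/T^2+2\beta/T$. Hence each $\mu>0$ has exactly one such orbit, and $1/T\le\sqrt\mu/\pi$.

By (12), $\eta_c$ is bounded below. This bounds the population rate. Asynchronous states therefore exist by the intermediate value theorem, and $s_*$ and $\eta_c$ lie in compact sets independent of $a$ and $g$.

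Over a period $w$ varies by $\beta a$. By Sturm comparison, $q$ takes the value $\pi^2/T^2$. Consequently

$$
w_0\le\frac\beta T+\beta a,\qquad \max q\le\frac{\pi^2}{T^2}+\beta a,\qquad \left|\frac1T-\nu\right|\le a, \tag{14}
$$

where $\nu>0$ solves $\pi^2\nu^2+\beta\nu=\mu$.

**Linear response.** Normalize $\int_0^Tu^2=1$. Let $E=u'^2+qu^2$, with endpoint values $E_0$ and $E_1$. Since $E'=awu^2$,

$$
0<E_1-E_0=a\int_0^Twu^2\le aw_0 .
$$

Let a dot denote a first variation. The identity $(u'\dot u-u\dot u')'=\dot q\,u^2$ shows that the advances $d_0,d_1$ of the spikes at $0$ and $T$ satisfy

$$
E_1d_1-E_0d_0=\int_0^Tu^2\dot q\,dt .
$$

Take $\dot\mu=e^{\sigma t}$ with $\sigma>0$, and put $z=e^{\sigma T}$. In the corresponding mode the spike at time $iT$ advances by $d_0z^i$. The earlier spikes give $-\dot w=\beta a^2e^{-at}d_0\,z/(z-\rho)$. Hence

$$
d_0\left[E_1z-E_0-(E_1-E_0)\frac{(1-\rho)z}{z-\rho}\right]=\int_0^Tu^2e^{\sigma t}dt .
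$$

The bracket equals $(z-1)(E_1z-E_0\rho)/(z-\rho)$. The spike flux of these neurons is $1/T$, so their rate changes by $\chi e^{\sigma t}$, where

$$
\chi(\sigma,\mu)=\frac{\sigma d_0}T=\frac{\sigma}{T(z-1)}\cdot\frac{\int_0^Tu^2e^{\sigma t}dt}{E_1+\rho(E_1-E_0)/(z-\rho)}>0 . \tag{15}
$$

Resting neurons contribute no spikes at first order. By (12) and the synaptic equation, $\sigma$ is an eigenvalue when $K(\sigma)X(\sigma)=1$, with

$$
K(\sigma)=\frac{J_*-g\,s_{\rm jump}\tau_s\sigma/2}{1+\sigma\tau_s},\qquad X(\sigma)=\int_0^\infty\chi(\sigma,\mu)\,\mathcal L(\eta_c+\mu)\,d\mu .
$$

**Upper bound.** Since $q$ increases, $u$ is convex and increasing on a possibly empty initial interval, and concave afterwards. Hence $u^2\le E_1(T-t)^2$. By (15),

$$
\chi\le\frac{1+\sigma T}{T^2}\min\left(\frac{T^3}3,\frac2{\sigma^3}\right)\le\frac4\sigma .
$$

So $X$ is continuous on $(0,\infty)$, and $KX\to0$ as $\sigma\to\infty$.

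**Lower bound.** We have $\int_0^TE=2\int_0^Tqu^2$, so $E_1\le2\max q/T+aw_0$. Also $z-\rho\ge\sigma T$. Suppose that $\sqrt a\le\sigma\le1$ and $\sigma T\le\theta\le1$. By (14), the last denominator in (15) is at most

$$
T^{-3}\left[2\pi^2+2\beta aT^2+\beta aT^2(1+aT)\left(1+\frac1{\sigma T}\right)\right]\le\frac{2\pi^2+6\beta\theta}{T^3}.
$$

It follows that $\chi\ge e^{-\theta}T/(2\pi^2+6\beta\theta)$.

Since $\chi>0$, we may keep only the neurons with $2\sigma/\theta\le\nu\le\theta$. For them (14) gives $\sigma T\le\theta$ and $T\ge1/((1+\theta)\nu)$. Moreover $d\mu\ge\beta\,d\nu$. Given $\varepsilon'>0$, choose $\theta$ small and then $\sigma_0$ small. Integration in $\nu$ yields

$$
X(\sigma)\ge(1-\varepsilon')\,\frac{\beta\mathcal L(\eta_c)}{2\pi^2}\log\frac1\sigma\qquad(\sqrt a\le\sigma\le\sigma_0). \tag{16}
$$

**Conclusion.** Under (13), $J_*$ is at least a constant multiple of $1/\log(1/a)$. Thus $K(\sqrt a)=J_*(1-o(1))$, and (16) gives $KX>1$ at $\sigma=\sqrt a$. If $J_*\ge\varepsilon$, then (16) gives $KX>1$ at a small fixed $\sigma_1$, for all $a\le\sigma_1^2$. In both cases the intermediate value theorem gives a larger root of $KX=1$. ∎

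The four-dimensional mean-field system of [5] behaves differently. Take $b=0$, Lorentzian half-width $\Delta_\eta$, and first $g=0$. With the mean adaptation frozen, the eigenvalues at the equilibrium are $-\Delta_\eta/(\pi r)\pm2\pi ir$ and $-1/\tau_s$. The remaining eigenvalue is $-a(1+\beta\Phi')+O(a^2)$, where $\Phi'>0$ is the slope of the unadapted population f–I curve. By continuity, the equilibrium is stable for all small $g$ and $a$.

For the same fixed small $g>0$, and $e_r>\alpha/2$, Theorem 3 shows that every asynchronous state of the network is unstable once $a$ is small enough.

## 6. DISCUSSION

In the regimes studied here, slow individual adaptation drives a heterogeneous population to a state whose gain is too large for tonic firing. We now review the assumptions and what they leave open.

1. *No noise.* The divergence of $\Gamma$ comes from the sharp onset of the f–I curve. We expect independent noise to round this onset and restore a positive critical coupling. That case is not treated.

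2. *Neurons near threshold.* The positive density in (A3) supplies the neurons with high gain. The theorems say nothing about a population whose currents all lie well above threshold.

3. *Synapses.* Theorems 1 and 2 require slow, current-based alpha synapses. For fast conductance-based synapses we prove only linear instability. Condition (13) is sufficient, and we do not claim that it is necessary.

4. *Spike-triggered adaptation.* A subthreshold term $bv$ in the adaptation equation is not covered. The simulations in [5] use a small negative value of $b$.

5. *Meaning of bursting.* Theorem 1 gives lasting macroscopic fluctuations, and a group of neurons that alternates between shared pauses and repetitive firing. It does not give periodicity or the shape of a burst. As in the synchronization theorem of Mirollo and Strogatz [15], a null set of initial states is excluded.

6. *Size of the effect.* Quadratic neurons are a borderline case, because their gain diverges only logarithmically. For the tonic example in [5], with $\bar\eta=0.25$ and $a=0.0077$, a rough evaluation of the left side of (13) gives about $0.8$. Our results therefore do not conflict with the simulations reported there. For leaky neurons Theorem 2 gives a far larger effect.

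The derivation in [5] loses this mechanism when the conditional mean $\langle w|\eta\rangle$ is replaced by $\langle w\rangle$ at the pole of the Lorentzian. That step shifts all currents equally and removes the factor $1+\beta f'$ from (8). The shared adaptation variable of [6, 7, 8] has the same effect. The exactly reducible law of [11] rescales the currents by a constant, so its gain also stays finite. Slowness of the adaptation therefore does not justify a shared variable: for the network of Section 5, it is the regime in which the reduced system and the network disagree about stability.

The two-population diagrams of [5] show bursting appearing as the proportion of strongly adapting neurons increases. Under the assumptions of Theorem 1, any positive proportion is enough, provided the network is large and the time scales are sufficiently separated.

## Appendix A. Null sets under the spiking flow

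**Lemma 5.** *If $\mathcal S$ is a null set of states of (1), then the initial states whose orbits lie in $\mathcal S$ at all large times form a null set.*

*Proof.* Let $\Sigma$ be the union of the threshold hyperplanes $\{x_k=\ell\}$. Let $\mathcal E\subset\Sigma$ consist of the points where two neurons fire together, or where the firing neuron has $x_k'=0$ just before or just after its reset. By (2), each of these conditions is either impossible or defines a hyperplane within $\{x_k=\ell\}$. So $\mathcal E$ is null in $\Sigma$.

Let $\mathcal N$ be the set of states whose first spike occurs in $\mathcal E$. It is contained in the image of $\mathcal E\times\mathbb R$ under the $C^1$ flow between spikes. Hence $\mathcal N$ is null.

Let $\Psi_t$ be the time-$t$ map of the network. Let $\mathcal R_t$ be the set of states whose orbits have finitely many spikes in $[0,t]$, none in $\mathcal E$ and none at time $t$. At each of these spikes the flow meets $\{x_k=\ell\}$ transversally, is translated to $\{x_k=0\}$, and leaves transversally. Thus $\mathcal R_t$ is open and $\Psi_t$ is a local $C^1$ diffeomorphism on it. In particular $\mathcal R_t\cap\Psi_t^{-1}(\mathcal N\cup\mathcal S)$ is null.

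If an orbit meets $\mathcal E$, choose a rational $t$ just before the first such event and after all earlier spikes. Its initial state lies in $\mathcal R_t\cap\Psi_t^{-1}(\mathcal N)$. If an orbit avoids $\mathcal E$ and eventually stays in $\mathcal S$, its initial state lies in $\mathcal R_t\cap\Psi_t^{-1}(\mathcal S)$ for some rational $t$. A countable union completes the proof. ∎
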